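# A third fractal phase of the Gaussian self-dual chain, and the limits of resonance counting with correlated disorder

Claude

*Autonomous unpublished manuscript*

Resonance counting estimates the size of an eigenstate from the decay of the hopping and the typical difference of on-site energies. Roy, Basu and Khaymovich applied it to a self-dual chain with random translation-invariant hopping $\sim R^{-a}$ and a potential with Fourier amplitudes $\sim|p|^{-a'}$. We analyze this chain rigorously in two strips of its phase diagram, for complex Gaussian amplitudes and all but a vanishing fraction of the eigenstates. For $1/2<a<1$ and $a'>3/2$, where ergodicity was predicted, we find a new fractal phase. Its information dimension is exactly $D_1=1-(1-a)(2a-1)$, and $D_2$, $D_\infty$ are at most this value. For $a>3/2$ and $1/2<a'<1$ we prove $D_q=2a'-1$ for all $1\le q\le\infty$, strictly above the proposed lower bounds. In this strip we also construct Gaussian potentials with the same resonance-counting exponents whose dimension takes any value in $[2a'-1,1)$.

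*Introduction –* Between localized and ergodic eigenstates lie fractal ones, which occupy $N^D$ of $N$ sites with $0<D<1$. They are established rigorously in Rosenzweig–Porter ensembles [2,3]. When the hopping decays as $R^{-a}$, the usual guide is resonance counting [4], which in one dimension predicts ergodic states for $a<1$. Fully correlated, deterministic hopping is a known exception [5].

Roy, Basu and Khaymovich [1] extended this counting to correlated potentials and derived from it lower bounds on $D_2$ and $D_\infty$. For a chain that is self-dual under the Fourier transform, they obtained two fractal phases and a large ergodic region.

The closest earlier model is the nearest-neighbor chain of de Moura and Lyra [6]. There, scaling arguments and numerics give a localization length $N^{2a'-1}$ [7,8]. Recent rigorous work on power-law hopping treats independent matrix entries [9] or independent on-site disorder of fixed strength [10]. Neither covers the chain of Ref. [1], whose potential is strongly correlated and scatters ever more weakly as $N$ grows.

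In this Letter we compute dimensions of this chain in both real and momentum space. The momentum-space result is the main new one. By duality, it yields a fractal phase inside the region that was expected to be ergodic. Full proofs are in the Appendices.

*Resonance counting with correlated disorder –* On a ring with an odd number $N$ of sites, consider

$$(Hu)(x)=V(x)u(x)+\sum_{0<|R|<N/2}J_R\,u(x+R),\qquad J_{-R}=\overline{J_R}.\tag{1}$$

The method of Ref. [1] compares $|J_R|$ with the level spacing $W_R/R$, where $W_R^2=\mathbb E\,(V(x+R)-V(x))^2$. The potential enters only through $W_R$.

For a normalized vector put

$$D_q(\psi)=\frac{\ln\sum_x|\psi(x)|^{2q}}{(1-q)\ln N},\tag{2}$$

with limits taken at $q=1$ and $q=\infty$. This quantity is non-increasing in $q$. Let $\hat D_q(\psi)$ be the same quantity for the Fourier transform $\hat\psi$.

We write $D_q=D$ if $D_q(\psi)\to D$ in probability as $N\to\infty$, for $\psi$ drawn uniformly from an orthonormal eigenbasis. This implies convergence of the logarithmic average used in Ref. [1].

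*General result for the fractal dimensions –* Let $T(p)=\sum_RJ_Re^{ipR}$, with partial sums $T_{\le R}$. Call a value $e$ of $T$ *regular* if two conditions hold: the solutions $p_j$ of $T(p)=e$ are simple, and the differences $p_j-p_k$, $j\ne k$, are distinct modulo $2\pi$. We assume:

- **(T1)** $\|T-T_{\le R}\|_\infty\le CR^{-1-\alpha}$ for some $0<\alpha<1$.
- **(T2)** $T(p)$ is regular for almost every $p$.

The potential is

$$V(x)=\sum_{0<|\nu|<N/2}\sqrt{F(\nu)}\,j'_\nu e^{2\pi i\nu x/N},\qquad F(\nu)=|\nu|^{-1-2h}\times\begin{cases}1,&|\nu|\le N/\ln N,\\ N^{2h-\gamma},&|\nu|>N/\ln N.\end{cases}\tag{3}$$

Here $j'_\nu=\overline{j'_{-\nu}}$, $\nu>0$, are independent standard complex Gaussians. The choice $\gamma=2h$ is a pure power law.

**Theorem 1.** *Let the hopping be fixed and satisfy (T1) and (T2). Let $V$ be given by (3) with $0<2h\le\gamma<1$. Then*

$$D_q=\gamma\quad(1\le q\le\infty),\qquad \hat D_1=1-h(1-\gamma).\tag{4}$$

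The picture behind the proof is as follows. Only short-wavelength modes of $V$ reverse the direction of motion, as in the perturbation theory of Ref. [11]. They give a mean free path $\ell=N^\gamma$. A regular energy has finitely many channels, so $\ell$ is also the localization length. Over this length the long-wavelength modes shift the kinetic energy by $(\ell/N)^h$. The local wave number therefore sweeps through $N(\ell/N)^h$ lattice momenta.

Appendices A–G prove the theorem. They use currents in place of transfer matrices, because the hopping has unbounded range.

*Exemplary model –* The chain of Ref. [1] is

$$J_R=\frac{j_R}{|R|^a},\qquad V(x)=\sum_{0<|\nu|<N/2}\frac{j'_\nu}{|\nu|^{a'}}e^{2\pi i\nu x/N}.\tag{5}$$

We take $j_R$ and $j'_\nu$ with positive indices to be independent standard complex Gaussians. The Fourier transform exchanges $a$ and $a'$ in law.

Reference [1] predicts ergodic states for $a<1$, $a'>1/2$, and for every $a$ when $a'>1$. For $a>1$ and $1/2<a'<1$, its Eqs. (25) and (26) give

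$$D_\infty^{\rm rc}=\frac{2a'-1}{a+a'-1/2},\qquad D_2^{\rm rc}=\left(a'-\tfrac12\right)\max\left(\frac1{a+a'-3/2},\ \tfrac32-a'\right).\tag{6}$$

*Fractal phases –* Theorem 1 applies to two strips of the $(a,a')$ plane.

**Theorem 2.** *Consider the complex Gaussian model (5).*

*(i) If $1/2<a<1$ and $a'>3/2$, then*

$$D_1=1-(1-a)(2a-1),\qquad \hat D_q=2a-1\quad(1\le q\le\infty).\tag{7}$$

*The same holds with the potential $V(x)=\cos(2\pi x/N)$.*

*(ii) If $a>3/2$ and $1/2<a'<1$, then*

$$D_q=2a'-1\quad(1\le q\le\infty),\qquad \hat D_1=1-(1-a')(2a'-1).\tag{8}$$

*Proof.* For $a>3/2$ the hopping satisfies (T1) and (T2) almost surely (Appendix H). Condition on it and apply Theorem 1 with $\gamma=2h=2a'-1$. This gives (ii), and (i) is its Fourier dual. The cosine potential is dual to $T(p)=\cos p$, which also satisfies (T1) and (T2). ∎

In case (i) the hopping is not summable and the potential is bounded. The number of resonances grows as a power of $N$, and both predictions of ergodicity in Ref. [1] apply. Nevertheless $D_\infty\le D_2\le D_1<1$.

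The dimension (7) is not monotone in $a$. It tends to $1$ at both ends of the interval and has its minimum $7/8$ at $a=3/4$. At the largest size studied in Ref. [1], $N=2^{14}$, the factor $N^{-1/8}$ is still about $0.3$, so the effect is easy to miss numerically.

In case (ii) both estimates (6) are strictly below the exact value. This remains so if the second entry of the maximum is doubled, as Eq. (14) of Ref. [1] suggests. For example, at $a=2$ and $a'=3/4$ one has $D_\infty^{\rm rc}=2/9$, whereas $D_\infty=1/2$. The exact dimensions do not depend on $a$, and there is no gap between $D_2$ and $D_\infty$.

*Limits of resonance counting –* The parameter $\gamma$ changes the dimension and leaves the input of the method essentially unchanged.

**Theorem 3.** *Take the Gaussian hopping of (5) with $a>3/2$. Let $1/2<a'<1$ and $\gamma\in[2a'-1,1)$. There is a stationary Gaussian potential with $D_q=\gamma$ for all $1\le q\le\infty$ whose $W_R$ agrees with that of (5):*

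- *up to a factor $1+o(1)$, for $\ln N\ll R<N/2$;*
- *up to powers of $\ln N$, for all $1\le R<N/2$.*

*Proof.* Use (3) with $h=a'-1/2$, and apply Theorem 1. We have $W_R^2=4\sum_\nu F(\nu)\sin^2(\pi\nu R/N)$, which is of order $(R/N)^{2h}$ for $\gamma=2h$. The modified modes contribute $O((\ln N/N)^{2h})$. The modes with $|\nu|\le N/(2\max(R,\ln N))$ are unchanged and contribute at least $c(R/N)^{2h}(\ln N)^{-2}$. ∎

In this strip, therefore, no lower bound built from the exponents of $J_R$ and $W_R$ can exceed $2a'-1$. Moreover, no formula in these exponents gives the dimension for general correlated disorder.

*Conclusions and outlook –* In the strip $a>3/2$, $1/2<a'<1$, the lower bounds of Ref. [1] for the Gaussian chain can be raised to $2a'-1$ and no further. In the dual strip the predicted ergodic phase is fractal.

In the new phase we have only upper bounds for $q>1$, and equality with $D_1$ is open. The part $1<a\le3/2$ of the correlated fractal phase is not covered, since the dispersion there is not differentiable. Real symmetric long-range hopping can violate (T2) and needs a separate argument.

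## References

[1] S. Roy, S. Basu, and I. M. Khaymovich, arXiv:2307.03085.

[2] P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019).

[3] G. Cipolloni, L. Erdős, and J. Henheik, arXiv:2607.02446.

[4] L. S. Levitov, Europhys. Lett. **9**, 83 (1989); A. D. Mirlin et al., Phys. Rev. E **54**, 3221 (1996).

[5] X. Deng et al., Phys. Rev. Lett. **120**, 110602 (2018); P. A. Nosov, I. M. Khaymovich, and V. E. Kravtsov, Phys. Rev. B **99**, 104203 (2019).

[6] F. A. B. F. de Moura and M. L. Lyra, Phys. Rev. Lett. **81**, 3735 (1998).

[7] A. Bunde et al., J. Mol. Liq. **86**, 151 (2000); S. Russ et al., Phys. Rev. B **64**, 134209 (2001).

[8] J. P. Santos Pires et al., arXiv:1903.02335.

[9] J. Fan, F. Yang, and J. Yin, arXiv:2604.12248.

[10] H. Jiang and Y. Shi, arXiv:2611.02724.

[11] F. M. Izrailev and A. A. Krokhin, Phys. Rev. Lett. **82**, 4062 (1999).

[12] A. Black, R. Drogin, and F. Hernández, arXiv:2506.06468.

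[13] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[14] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. **181**, 290 (1988).

[15] S. Bachmann and W. De Roeck, J. Stat. Phys. **139**, 541 (2010); B. Valkó and B. Virág, Trans. Amer. Math. Soc. **366**, 3709 (2014).

[16] D. J. Thouless, Phys. Rev. Lett. **39**, 1167 (1977); B. Simon and T. Spencer, Commun. Math. Phys. **125**, 113 (1989).

[17] J.-M. Combes and P. D. Hislop, J. Funct. Anal. **124**, 149 (1994).

## Appendix A: Notation and the two parts of the potential

Functions on the ring are $N$-periodic functions on $\mathbb Z$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are taken over one period. Functions of $p$ act as Fourier multipliers, and $H_B$ is the restriction of $H$ to an arc $B$.

From now on $T$ is truncated at $|R|<N/2$. By (T1) and Bernstein's inequality, the truncations converge in $C^1$. Regular energies form an open set. All estimates below hold for large $N$, uniformly for $e$ in any fixed compact set $\mathcal E$ of regular energies.

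Fix a small $\epsilon>0$ and put

$$\ell=N^\gamma,\quad \sigma=\ell^{-1/2},\quad L_0=N^\epsilon\ell,\quad \omega_0=N^\epsilon/\ell,$$

$$\eta=N^{-h(1-\gamma)/3},\quad \delta=\eta^{1/4},\quad \Lambda=\lceil\delta^{-1/2}\rceil,\quad \kappa=2\pi/\ln N.$$

Note that $\sigma\le N^{-h}\le\eta^3$. In the Appendices $W_R$ stands for $(R/N)^h$, and lengths are rounded to integers. We use these abbreviations:

- $X\prec Y$ means $|X|\le N^{C\epsilon}Y$.
- $X\simeq Y$ means $|X-Y|\le N^{-c}$.
- $\mathcal L$ is a power of $\ln N$ that may change from line to line.
- "With overwhelming probability" (w.o.p.) means with probability $1-O(N^{-k})$ for every $k$.

The exponents $C,c>0$ depend only on $h,\gamma,\alpha$. For small $\epsilon$, a factor $N^{-c}$ therefore absorbs any factor $N^{C\epsilon}$. Multiplicative constants may depend on everything except $N$.

A *cutoff of scale $L$* is a function $0\le\chi\le1$, supported on an arc of length $O(L)$, whose $k$-th differences are $O(L^{-k})$. Expanding $\chi$ in plane waves gives

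$$\|[T,\chi]\|\le C/L,\tag{A1}$$

and likewise for every truncation of $T$.

Add an independent standard Gaussian constant to $V$, so that $F(0)=1$. This does not change the eigenvectors. The Fourier coefficients of a cutoff $f$ of scale $L\ge N^c$ satisfy $|f_\nu|\le C_k(L/N)(1+|\nu|L/N)^{-k}$. Hence $\sum|f_\nu|^2/F(\nu)\le CW_L^{-2}$. The covariance of $V$ thus dominates $cW_L^2ff^{\mathsf T}$, and we may write

$$V=V^\perp+\tau f,\qquad \tau\sim\mathcal N(0,cW_L^2)\text{ independent of }V^\perp.\tag{A2}$$

Let $0\le\theta\le1$ be smooth and even, zero on $[-\frac12,\frac12]$ and one outside $[-1,1]$. Let $\rho$ be the kernel on the ring with symbol $\sigma\theta(p/\kappa)|p/2\pi|^{-1/2-h}$, $|p|\le\pi$. Then $|\rho(x)|\le\mathcal L\sigma(1+|x|)^{-2}$. Comparing spectra gives a splitting into independent Gaussian fields,

$$V=U+\xi,\qquad \xi=\sum_m\zeta_m\rho_m,\qquad\rho_m=\rho(\cdot-m).$$

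The $\zeta_m$ are independent standard real Gaussians, and $U$ contains only momenta $|p|\le\kappa$. Write $\xi^B$ for the sum over $m\in B$. W.o.p., for all sites and arcs,

$$|U(x)-U(y)|\le W_{|x-y|}\ln N,\qquad|\zeta_m|\le\ln N,\qquad \|\xi^B\|_\infty+\|1_{B^c}\xi^B\|_1\le\mathcal L\sigma.\tag{A3}$$

Call a real periodic potential *admissible* if it is bounded by $\eta$ and contains only momenta $|p|\le2\kappa$.

Take a cutoff of scale $N^{(1+\gamma)/2}$ that equals one within that distance of $y$. Deleting its modes with $|p|>\kappa$ changes it by $O(N^{-20})$. Multiply the result by $U-U(y)$ and call the product $U_y$. W.o.p. $\|U_y\|_\infty\le\mathcal L\eta^{3/2}$, so $U_y$ is admissible. The operator

$$H^y=T+U_y+\xi$$

agrees with $H-U(y)$ up to $O(N^{-15})$ within distance $N^{(1+\gamma)/2}$ of $y$.

## Appendix B: Channels in a smooth background

For bounded $u,w$ on $\mathbb Z$, define the current

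$$\mathcal J_x(u,w)=i\sum_{n\le x<m}\left[\overline{u(n)}J_{m-n}w(m)-\overline{u(m)}J_{n-m}w(n)\right].$$

For any real potential and real $E$,

$$\mathcal J_x-\mathcal J_{x-1}=i\left[\bar u\,(H-E)w-\overline{(H-E)u}\,w\right](x).\tag{B1}$$

By (T1), hops with length in $[R,2R)$ contribute to $\mathcal J_x$ at most

$$CR^{-1-\alpha}\|u\|_{\ell^2[x-2R,x+2R]}\|w\|_{\ell^2[x-2R,x+2R]}.\tag{B2}$$

Let $T(p_j)=e$, $v_j=T'(p_j)$ and $s_j=\operatorname{sign}v_j$. The signs alternate around the circle, so there are $K$ right-movers and $K$ left-movers.

Plane waves satisfy $\mathcal J_x(e^{ip_j\cdot},e^{ip_k\cdot})=v_j\delta_{jk}$. For $j=k$ this is a direct computation. For $j\neq k$ the current is constant by (B1) and also proportional to $e^{i(p_k-p_j)x}$, so it vanishes.

Let $\Pi_j=1-\theta((p-p_j)/\delta)$, and put

$$\|u\|_*=\|u\|_\infty+\eta^{-1}\|(T-e)u\|_\infty.$$

**Lemma 1.** *For bounded $u,w$ and all $x,y$,*

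$$u(y)=\sum_j(\Pi_ju)(x)e^{ip_j(y-x)}+O\big(\min(1,\delta+\delta|y-x|)\big)\|u\|_*,\tag{B3}$$

$$\mathcal J_x(u,w)=\sum_jv_j\overline{(\Pi_ju)(x)}\,(\Pi_jw)(x)+O(\delta^\alpha)\|u\|_*\|w\|_*.\tag{B4}$$

*Proof.* The function $b=(1-\sum\Pi_j)/(T-e)$ has $C^1$ norm $O(\delta^{-2})$, so its kernel has $\ell^1$ norm $O(\delta^{-2})$. Thus $u-\sum\Pi_ju=b(T-e)u=O(\delta^2)\|u\|_*$.

The kernel of $\Pi_j$ has bounded $\ell^1$ norm, and $e^{-ip_jx}(\Pi_ju)(x)$ has increments $O(\delta)\|u\|_\infty$. This gives (B3).

Insert (B3) into the current. By (B2), the relative error is at most $C\sum_RR^{-\alpha}\min(1,\delta R)\le C\delta^\alpha$, where $R$ runs over powers of two. ∎

Fix $\delta_0$ so small that the intervals $|p-p_j|\le3\delta_0$ are disjoint and $|T'|\ge c$ on them. In Lemmas 2–4, $U$ is any fixed admissible potential and $H_0=T+U$.

**Lemma 2.** *For each $j$ there is a function $\Psi_j$ on $\mathbb Z$, with momenta within $2\delta_0$ of $p_j$, such that $\|(H_0-e)\Psi_j\|_\infty\le N^{-10}$ and $|\Psi_j|\simeq|v_j|^{-1/2}$ everywhere.*

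*Proof.* For $|k|\le\delta_0/4$, compress $H_0$ to the plane waves with momenta $p_j+k+2\pi\nu/N$, $|2\pi\nu/N|\le\delta_0$. The median eigenvalue of this matrix is continuous in $k$ and lies within $\eta$ of $T(p_j+k)$. It therefore equals $e$ for some $k$.

Let $m(r)$ be the norm of the part of the unit eigenvector with $|p-p_j|\ge r$. For $r\ge\delta_0/4$ the eigenvalue equation gives $m(r)\le C\eta\,m(r-2\kappa)$. Hence $m(\delta_0/2)\le(C\eta)^{c\ln N}$. Only this part can be mapped out of the subspace by $U$, which proves the bound on the residual.

Normalize so that $\|\Psi_j\|_\infty=|v_j|^{-1/2}$. Then $\|\Psi_j\|_*\le C$, and Lemma 1 gives $\mathcal J_x(\Psi_j,\Psi_j)\simeq v_j|\Psi_j(x)|^2$. By (B1) this current is constant over a period up to $O(N^{-9})$. Since $|\Psi_j|$ is periodic, the claim follows. ∎

We call the $\Psi_j$ Bloch waves, and choose them measurably in $(U,e)$. Define the amplitudes $A_j^u(x)=s_j\mathcal J_x(\Psi_j,u)$. By (B1),

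$$A_j^u(x)-A_j^u(x-1)=is_j\overline{\Psi_j(x)}\,[(H_0-e)u](x)+O(N^{-10})\|u\|_\infty.\tag{B5}$$

If $\|u\|_*,\|w\|_*\prec1$, Lemma 1 gives

$$\Pi_ju\simeq A_j^u\Psi_j,\qquad u\simeq\sum_jA_j^u\Psi_j,\qquad \mathcal J_x(u,w)\simeq\sum_js_j\overline{A_j^u}A_j^w.\tag{B6}$$

Let $\langle\cdot\rangle_x$ be the mean over $(x,x+\Lambda]$. Cross terms between different plane waves average to $O(1/\Lambda)$, so also

$$\langle\overline{\Psi_j}u\rangle_x\simeq\frac{A_j^u(x)}{|v_j|},\qquad \langle|u|^2\rangle_x\simeq\sum_j\frac{|A_j^u(x)|^2}{|v_j|}.\tag{B7}$$

## Appendix C: Green's function below the mean free path

Put $z_0=e+i\omega_0$ and $G^0=(H_0-z_0)^{-1}$. Part (b) below uses a square-root cancellation known for the Anderson model; see Eq. (1.15) of Ref. [12] and the work cited there.

**Lemma 3.** *(a) If $u$ is periodic and $\|(H_0-e)u\|\le C\omega_0\|u\|$, then $\|u\|_*\le C'\sqrt{\omega_0}\,\|u\|$.*

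*(b) W.o.p., for all arcs $B$ (including the ring) and all $e\in\mathcal E$, the resolvent $G(z)=(H_0+\xi^B-z)^{-1}$ satisfies*

$$|G(z_0)_{xy}|\le C\ln N,\qquad \|G(z_0)-G^0\|\le N^{-\epsilon/3}/\omega_0.$$

*Proof.* (a) Let $\|u\|=1$ and $M=\|u\|_*$. Then $M\le2\|u\|_\infty+\sqrt{\omega_0}$. Suppose $M/\sqrt{\omega_0}$ exceeds a large constant. By (B6), some $|A_j|$ is at least $cM$ at some site.

By (B5) and Cauchy–Schwarz, $A_j$ changes by $O(\sqrt{\omega_0})$ over the next $1/\omega_0$ sites. So $|\Pi_ju|\ge cM$ on all of them. Since $\|\Pi_ju\|\le1$, we get $M^2\le C\omega_0$.

(b) Apply (a) to the ranges of spectral projections of $H_0$. The spectral measure of each site then gives mass $O(\omega_0)$ to every interval of length $\omega_0$ near $\mathcal E$. Hence $|G^0|_{xx}\le C\ln N$, where $|\cdot|$ is the operator absolute value.

Put $Q=|G^0|^{1/2}$ and $X_m=Q\rho_mQ$. Bounding a positive matrix by its trace gives $\rho_m|G^0|\rho_m\le\mathcal L\sigma|\rho_m|$. Therefore

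$$\Big\|\sum_{m\in B} X_m^2\Big\|\le\mathcal L\sigma^2/\omega_0=\mathcal LN^{-\epsilon}.$$

For fixed Hermitian $N\times N$ matrices, Theorem 4.1 of Ref. [13] states that

$$\mathbb P\Big(\Big\|\sum\zeta_mX_m\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\|\sum X_m^2\|}\Big).$$

So $\|Q\xi^BQ\|\le\mathcal LN^{-\epsilon/2}$ w.o.p. A net of energies of spacing $\omega_0$ suffices for uniformity, since $Q$ changes by a bounded commuting factor between neighboring points.

Finally, $G(z_0)=Q(S+Q\xi^BQ)^{-1}Q$, where $S=Q(H_0-z_0)Q$ is unitary. Both bounds follow. ∎

The Ward identity gives $\|G(z_0)\delta_x\|^2=\operatorname{Im}G(z_0)_{xx}/\omega_0$. Together with the resolvent identity, this yields, for $0<\omega\le\omega_0$ and periodic $u$,

$$|G(e+i\omega)_{xy}|\le\mathcal L\,\frac{\omega_0}{\omega},\qquad \|u\|_\infty\le\frac{\mathcal L}{\sqrt{\omega_0}}\,\|(H_0+\xi^B-z_0)u\|.\tag{C1}$$

## Appendix D: Decay of the conductance

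We add the scatterers block by block. This is the idea of Dorokhov and of Mello, Pereyra and Kumar [14], made rigorous for short-range wires in Ref. [15].

Let $\omega=N^{-3\epsilon}/\ell$ and $z=e+i\omega$. For multiples $n$ of $\Lambda$ with $0\le n\le L_0$, put

$$G_n=(H_0+\xi^{(0,n]}-z)^{-1}.$$

By (C1), all entries of $G_n$ are $\prec1$ w.o.p. All quantities below are polynomially bounded in $N$ and $\zeta$, so the exceptional event is negligible in expectations.

Let $I_0$ consist of the $\lceil1/\eta\rceil$ sites ending at $0$. Define sources $\phi_j=|v_j||I_0|^{-1}1_{I_0}\Psi_j$. For a right-mover $j$ and a left-mover $k$, set

$$u^j=G_n\phi_j,\qquad w^k=G_n^*\phi_k,\qquad r_{kj}=\langle\phi_k,G_n\phi_j\rangle,\qquad g_n=K-\|r\|_{\rm HS}^2.$$

Since $\|\phi_j\|_1\le C$ and $\|\phi_j\|_\infty\le C\eta$, we have $\|u^j\|_*,\|w^k\|_*\prec1$.

**Lemma 4.** *There is an $n\le L_0$, depending on $U$ but not on $e$ or $\xi$, such that $\mathbb E\int_{\mathcal E}|g_n|\,de\le CN^{-\epsilon/2}$.*

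*Proof. Step 1: no incoming waves.* Let $\|u\|_*\prec1$ and $(H_0-z)u=f$, and let $l$ be a left-mover. Suppose the sums of $\overline{\Psi_l}f$ over $(x,x']$ are $\simeq0$ for all $x<x'\le x+N/4$. We claim that $A_l^u(x)\simeq0$.

Subtract $is_l$ times these sums from $A^u_l(x')$ and call the result $B(x')$. By (B5) and (B7),

$$B(x'+\Lambda)=\big(1+\omega\Lambda/|v_l|\big)B(x')+O(\omega\Lambda N^{-c}).$$

Iteration gives $|B(x)|\le e^{-c\omega N}N^{C\epsilon}+CN^{-c}$. This proves the claim, because $\omega N$ is a positive power of $N$. Reversing the direction, or replacing $z$ by $\bar z$, exchanges the roles of left- and right-movers.

*Step 2: flux balance.* By (A3), Step 1 applies to $u^j$ on the right of $n$ and on the left of $I_0$. Across $I_0$, (B5) and (B7) show that $A_j$ increases by $i$ and the other amplitudes stay constant, up to errors $\simeq0$. We obtain, up to such errors:

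- At $0$, the right-moving amplitudes of $u^j$ are $i\delta_{lj}$. Its left-moving amplitudes are $r_{kj}$, by (B7).
- At $n$, its left-moving amplitudes vanish. Call the right-moving ones $t_{lj}$.

Likewise, at $0$ the function $w^k$ has left-moving amplitudes $-i\delta_{lk}$ and right-moving amplitudes $\overline{r_{kj}}$. At $n$ it has only left-moving amplitudes, which we call $t'_{lk}$.

Sum (B1) over $(0,n]$ for $u=\sum b_ju^j$ with $|b|=1$. This gives

$$1-|rb|^2\simeq|tb|^2+2\omega\|1_{(0,n]}u\|^2.\tag{D1}$$

Taking the trace, and doing the same for the $w^k$, we find

$$g_n\simeq\|t\|_{\rm HS}^2+\mathsf a\simeq\|t'\|_{\rm HS}^2+\mathsf a'.\tag{D2}$$

Here $\mathsf a=2\omega\sum_j\|1_{(0,n]}u^j\|^2$ and $\mathsf a'=2\omega\sum_k\|1_{(0,n]}w^k\|^2$. In particular, all these quantities are bounded.

*Step 3: adding one block.* Expand $G_{n+\Lambda}$ to second order in $\xi^{(n,n+\Lambda]}$. The remainder has entries $\prec(\sigma\Lambda)^3$, and $\sigma\Lambda^2\simeq0$. Averaging over the new variables $\zeta_m$, $n<m\le n+\Lambda$, gives

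$$\mathbb E(g_n-g_{n+\Lambda})=\mathbb E\sum_{j,k,m}\Big(|\langle w^k,\rho_mu^j\rangle|^2+2\operatorname{Re}\,\overline{r_{kj}}\langle w^k,\rho_mG_n\rho_mu^j\rangle\Big)+O(\Lambda\sigma^2N^{-c}).\tag{D3}$$

We insert the expansion (B3) around $n$. Its errors are harmless because

$$\sum_x|\rho_m(x)|\min(1,\delta|x-n|)\le\mathcal L\sigma\delta\Lambda.$$

In the first term of (D3), this gives

$$\langle w^k,\rho_mu^j\rangle=\sum_{l,l'}t_{lj}\overline{t'_{l'k}}\,\Psi_l(n)\overline{\Psi_{l'}(n)}\,\hat\rho(p_l-p_{l'})\,e^{i(p_l-p_{l'})(m-n)}+O(\sigma N^{-c}).$$

Here $l$ runs over right-movers and $l'$ over left-movers. The factor $\hat\rho(p)=\sum_{|x|<N/2}\rho(x)e^{ipx}$ is within $\mathcal L\sigma/N$ of the symbol of $\rho$, so its modulus is at least $c\sigma$. The frequencies are distinct because $e$ is regular. The first term therefore contributes at least

$$\Lambda\sigma^2\big(c\|t\|_{\rm HS}^2\|t'\|_{\rm HS}^2-N^{-c}\big).$$

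For the second term, write $G_n=G^{\rm f}+\tilde G$ with $G^{\rm f}=(T-e-i\eta)^{-1}$. The operator $G^{\rm f}$ is translation invariant and has entries $O(\ln N)$. The entries of $(T-e)\tilde G$ and $\tilde G(T-e)$ are $\prec\eta$. So (B3) applies in both variables, and near $n$ we may replace $\tilde G_{xx'}$ by

$$\sum_{l,l'}c_{ll'}e^{ip_l(x-n)}e^{-ip_{l'}(x'-n)},\qquad c_{ll'}=(\Pi_l\tilde G\,\Pi_{l'})_{nn}\prec1,$$

where $l,l'$ now run over all channels.

The second term becomes a finite sum of exponentials in $m$. Their frequencies are $p_+-p_-$ and $(p_+-p_-)-(p_{l'}-p_l)$, where $p_+$ is right-moving and $p_-$ is left-moving. A nonzero frequency sums to $O(1)$ over the block, which is negligible against $\Lambda$. By regularity, a zero frequency requires $l$ to be a left-mover and $l'$ a right-mover.

For such a pair we show that $c_{ll'}\simeq0$. The function $u=\tilde G\,\Pi_{l'}\delta_n$ satisfies

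$$(H_0-z)u=-\xi^{(0,n]}G_n\Pi_{l'}\delta_n-(U+i\eta-i\omega)G^{\rm f}\Pi_{l'}\delta_n.$$

On $(n,n+N/4]$ the first part has $\ell^1$ norm $\simeq0$, by (A3). The second part is pointwise $\prec\eta$ and has momenta within $3\kappa$ of $p_{l'}$. Its product with $\overline{\Psi_l}$ has frequencies bounded away from $0$ modulo $2\pi$. Such a function is the discrete derivative of its convolution with a fixed summable kernel, so its partial sums are $\prec\eta$.

Step 1 now gives $c_{ll'}\simeq A_l^u(n)\Psi_l(n)\simeq0$. We have proved

$$\mathbb E(g_n-g_{n+\Lambda})\ge\Lambda\sigma^2\big(c\,\mathbb E\,\|t\|_{\rm HS}^2\|t'\|_{\rm HS}^2-N^{-c}\big).$$

*Step 4: summation.* The left side telescopes to $O(1)$, and $L_0\sigma^2=N^\epsilon$. By Cauchy–Schwarz, the average over $n$ of $\mathbb E\min(\|t\|_{\rm HS}^2,\|t'\|_{\rm HS}^2)$ is $O(N^{-\epsilon/2})$.

To bound the absorption terms, use $|(G_n)_{xy}|^2\le|G_n|_{xx}|G_n|_{yy}$ and $\int_{\mathcal E}|G_n|_{xx}\,de\le C\ln N$. These give

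$$\int_{\mathcal E}\big(\sqrt{\mathsf a}+\sqrt{\mathsf a'}\big)\,de\le C\sqrt{\omega L_0}\,\ln N=CN^{-\epsilon}\ln N.$$

Since $\mathsf a$ and $\mathsf a'$ are bounded, (D2) proves the lemma on average over $n$, and hence for some $n$. ∎

A small conductance limits the current of every solution of the original equation.

**Lemma 5.** *For each site $y$ there are a random $n\in[0,L_0]$ and a random set $\mathcal N_y$ with $\mathbb E|\mathcal N_y|\le CN^{-\epsilon/4}$ such that the following holds. Let $E\in(U(y)+\mathcal E)\setminus\mathcal N_y$. If $u,w$ are periodic and $(H-E)u=(H-E)w=0$ on $|x-y|\le3L_0$, then*

$$|\mathcal J_y(u,w)|\le CN^{-\epsilon/8}\|u\|_\mu\|w\|_\mu,$$

*where $\|u\|_\mu^2=\sum_x\mu(x)|u(x)|^2$ and $\mu(x)=(1+|x-y|)^{-1}+(1+|x-y-n|)^{-1}$.*

*Proof.* Take $y=0$ and $e=E-U(0)$, and apply Lemma 4 to $U_y$. Exclude the energies with $g_n>N^{-\epsilon/4}$. If one of the overwhelming events fails, exclude all of $U(0)+\mathcal E$.

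By (D1), $1-r^*r\ge-N^{-c}$, and this matrix has trace $g_n$. Since $r$ is square, $\|1-rr^*\|\le CN^{-\epsilon/4}$. By (D2), $\|t\|_{\rm HS}\le CN^{-\epsilon/8}$.

Normalize $\|u\|_\mu=\|w\|_\mu=1$, so that $\|1_{|x|\le R}u\|^2\le1+R$. Let $f=\chi u$, where the cutoff $\chi$ is one on $|x|\le2L_0$ and zero for $|x|>3L_0$. Use (A1) for hops shorter than $L_0$, and (T1) for dyadic blocks of longer hops. This gives

$$\|(H^y-e)f\|\le CL_0^{-1/2},\qquad \|1_{(0,L_0]}(H^y-e)f\|_1\le CL_0^{-\alpha}.$$

Only the long hops enter the second bound. By (B2), also $\mathcal J_0(u,w)\simeq\mathcal J_0(\chi u,\chi w)$. By (C1), $\|f\|_*\prec1$. By (B7), the amplitudes of $f$ at $0$ and at $n$ are $O(1)$.

Now sum (B1) for the pair $(u^j,f)$ over $(0,n]$. The difference between $\xi$ and $\xi^{(0,n]}$ contributes $\simeq0$, by (A3). The damping contributes at most $\omega\|1_{(0,n]}u^j\|\|f\|\le C\sqrt{\omega L_0}$. The current at $n$ is $O(\|t\|_{\rm HS}+N^{-c})$. Thus $\mathcal J_0(u^j,f)=O(N^{-\epsilon/8})$.

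Let $A_\pm$ be the right- and left-moving amplitudes of $f$ at $0$. By (B6), the last bound says that $A_+=ir^*A_-+O(N^{-\epsilon/8})$. The same holds for the amplitudes $A'_\pm$ of $\chi w$. Therefore

$$\mathcal J_0(u,w)=\langle A_-,(rr^*-1)A_-'\rangle+O(N^{-\epsilon/8})=O(N^{-\epsilon/8}).\qquad∎$$

## Appendix E: From small currents to localized eigenstates

This step is a quantitative form of the ideas of Thouless and of Simon and Spencer [16].

Put $L_*=25L_0$ and $W=W_{L_*}$. Call the lengths $2^kL_*$, $k\geq 0$, dyadic. Let $L_{\max}$ be the largest one below $N(\ln N)^{-2/h}$. By (A3), $U$ varies by $o(1)$ over distances $O(L_{\max})$. A *grid arc* is an arc with endpoints on a fixed grid of spacing about $L_{\max}/\ln N$. There are at most $\mathcal L$ grid arcs.

Call $E$ *insulating at $y$* if both of the following hold.

1. For every dyadic $L\le L_{\max}/4$ and every periodic $u$ with $(H-E)u=0$ on $|x-y|>L$,
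$$\|1_{|x-y|>4L}u\|\le N^{-\epsilon/20}\|u\|.\tag{E1}$$
2. $\|(H_{B'}-E)^{-1}\|\le N^{1+\epsilon}$ for every grid arc $B'$ that avoids $|x-y|\le L_*$.

Let $\mathcal B_y$ be the set of non-insulating energies. By its definition, it does not depend on the potential in $|x-y|\le L_*$.

**Lemma 6.** *For every compact regular set $\mathcal E'$, we have $\mathbb E|\mathcal B_y\cap(U(y)+\mathcal E')|\le\mathcal LN^{-\epsilon/32}$.*

*Proof.* Condition 2 fails on a set of measure at most $\mathcal LN^{-\epsilon}$, since each $H_{B'}$ has at most $N$ eigenvalues.

For condition 1, take $y=0$. Cover $|x|>4L$ by the arcs $I=\{L'<\pm x\le2L'\}$ with dyadic $4L\le L'<L_{\max}$, and by the arc $I=\{|x|>L'\}$ with $L'=L_{\max}$. Extend $I$ by $L'/4$ at both ends to get $(y_-,y_+]$, and by $L'/2$ to get $I^+$.

With $\lambda=N^{\epsilon/32}$, exclude the following energies:

- those in $\mathcal N_{y_\pm}$, where Lemma 5 is applied to a neighborhood of $\mathcal E'$;
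- those with $\|(H_{I^+}-E)^{-1}\|>\lambda L'$;
- those with $\sum_x\mu_\pm(x)\operatorname{Im}G_{xx}>\lambda$, where $G=(H-E-i/L')^{-1}$ and $\mu_\pm$ are the weights at $y_\pm$.

The second set has measure at most $2|I^+|/(\lambda L')$. The third has measure at most $C\ln N/\lambda$, since $\int\operatorname{Im}G_{xx}\,dE=\pi$. There are $O(\ln N)$ arcs in all, so the total expected measure is at most $\mathcal L/\lambda$.

Let $w=(H_{I^+}-E)^{-1}1_Iu$, extended by zero. Then $\|w\|\le\lambda L'\|1_Iu\|$, and (B1) gives

$$i\|1_Iu\|^2=\mathcal J_{y_+}(u,w)-\mathcal J_{y_-}(u,w).$$

Both $f=u$ and $f=w$ solve the homogeneous equation within $L'/5$ of $y_\pm$. Take a cutoff $\chi$ supported there and equal to one within $L'/10$. Writing $\chi f=G(H-E-i/L')\chi f$ and using (A1), we get

$$|f(x)|^2\le C\operatorname{Im}G_{xx}\,\|f\|^2/L'\qquad(|x-y_\pm|\le L'/10).$$

Elsewhere $\mu_\pm\le C/L'$. Hence $\|f\|_{\mu_\pm}^2\le C\lambda\|f\|^2/L'$. Lemma 5 now yields

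$$\|1_Iu\|\le CN^{-\epsilon/8}\lambda^2\|u\|=CN^{-\epsilon/16}\|u\|.$$

Summing over the arcs proves (E1). ∎

We now pass from typical energies to typical eigenvalues. Fix $\mathcal E$ and a compact regular neighborhood $\mathcal E'$ of it. Let $P$ be the set of momenta at which the untruncated symbol lies in $\mathcal E$, and put $\vartheta=1-|P|/2\pi$. Call $y$ a *center* of an eigenvalue $E$ if $E\in(U(y)+\mathcal E')\setminus\mathcal B_y$.

**Lemma 7.** *The expected fraction of eigenvalues without a center is at most $\vartheta+o(1)$.*

*Proof.* We use spectral averaging [17]: if $0\le f\le1$, $f\varphi=\varphi$ and $\|\varphi\|=1$, then for every Hermitian $X$ and Borel set $S$,

$$\int\langle\varphi,1_S(X+\tau f)\varphi\rangle\,d\tau\le|S|.$$

Apply (A2) with $f$ supported in $|x-y|\le L_*$ and equal to one on $|x-y|\le L_*/2$. Let $\chi_y$ be translates of a fixed cutoff of scale $L_*$ supported in the latter arc. Put $\varphi_p=\chi_ye^{ip(x-y)}/\|\chi_y\|$.

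W.o.p., $\|(H-V^\perp(y)-T(p))\varphi_p\|\le\mathcal LW$ and $|V^\perp(y)-U(y)|\le\mathcal LW$. So all but $o(1)$ of the spectral weight of $\varphi_p$ lies in an interval $S_p$ of length $\mathcal LW$ around $V^\perp(y)+T(p)$. For $p\in P$, this interval lies in $U(y)+\mathcal E'$.

The set $S_p\cap\mathcal B_y$ does not depend on $\tau$. Its expected spectral weight is therefore at most $C\,\mathbb E|S_p\cap\mathcal B_y|/W$. Since $|T'|\ge c$ on $P$, the integral of this bound over $P$ is at most

$$\mathcal L\,\mathbb E|\mathcal B_y\cap(U(y)+\mathcal E')|+o(1)=o(1).$$

Finally, $\int|\varphi_p\rangle\langle\varphi_p|\,dp/2\pi=\chi_y^2/\|\chi_y\|^2$, and these operators sum over $y$ to the identity. An eigenvalue without a center is thus counted with total weight one. ∎

By (T2), $\vartheta$ can be made arbitrarily small. It therefore suffices to treat eigenvectors that have a center.

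## Appendix F: Fractal dimensions in real space

Let $\psi$ have eigenvalue $E$ and center $y$. By (E1), all but $o(1)$ of its weight lies on $8L_*+1$ sites. Hence $D_1(\psi)\le\gamma+\epsilon+o(1)$. It remains to show that $\|\psi\|_\infty^2\prec1/\ell$ for all but $o(N)$ of these eigenvectors.

*Sites near the center.* If $|x-y|\le L_{\max}$, then $E-U(x)$ lies in a fixed compact regular set. Apply (C1) for $H^x$ to $\chi\psi$, where $\chi$ is a cutoff of scale $L_0$ around $x$. This gives $|\psi(x)|^2\le\mathcal L\omega_0$.

*Distant sites.* These may include turning points, so we bound their total weight instead.

Let $B,B'$ be grid arcs such that $|B|$ and the distance between them are of order $L_{\max}$. Let $\chi$ be a cutoff supported in $B$ and equal to one on its central two thirds. Put $Z=1_{B'}T1_B$. By (T1), $\|Z\|_{\rm HS}^2\le\mathcal LN^{-1-2\alpha}$. Define $Y$ by

$$H_{B'}Y-YH_B-\tfrac iNY=Z.$$

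In the eigenbases of $H_{B'}$ and $H_B$, its entries are $Y_{jk}=Z_{jk}/(E_j'-E_k-i/N)$.

Use (A2) with $f=1$ on $B$ and $f=0$ on $B'$. This shifts all the $E_k$ by a variable with density at most $\mathcal L$. Therefore

$$\mathbb E\|Y\|_{\rm HS}^2\le\mathcal LN\|Z\|_{\rm HS}^2\le\mathcal LN^{-2\alpha}.$$

For each eigenpair put $G'=(H_{B'}-E-i/N)^{-1}$. The equation for $Y$ gives

$$G'Z\chi\psi=Y\chi\psi-G'Y1_B[T,\chi]\psi.$$

Summing over the eigenbasis and using (A1), we find $\sum_\psi\|G'Z\chi\psi\|^2\le\mathcal L\|Y\|_{\rm HS}^2$. Discard an expected number $\mathcal LN^{1-\alpha}$ of eigenvectors. The others satisfy $\|G'Z\chi\psi\|^2\le N^{-1-\alpha}$ for all such pairs of arcs.

For a dyadic $L\le L_{\max}/4$ of order $L_{\max}$, take the grid arcs $B$ and $B'$ nearest to $|x-y|\le L/2$ and $|x-y|>3L/4$. Let $u_1=(H_{B'}-E)^{-1}Z\chi\psi$. By condition 2,

$$\|u_1\|\le(1+N^\epsilon)N^{-(1+\alpha)/2}\le N^{-1/2}.$$

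The vector $(1-\chi)\psi+u_1$ solves the homogeneous equation on $B'$. With $m(L)=\|1_{|x-y|>L}\psi\|$, (E1) gives

$$m(4L)\le N^{-\epsilon/20}m(L/4)+2N^{-1/2}.$$

After $\lceil10/\epsilon\rceil$ iterations, $m(L_{\max})\le CN^{-1/2}$.

Thus $D_\infty(\psi)\ge\gamma-\epsilon-o(1)$. Since $D_\infty\le D_q\le D_1$ and $\epsilon$ is arbitrary, the first statement of Theorem 1 follows.

## Appendix G: Information dimension in momentum space

*Upper bound.* Let $\psi$ have center $y_0$. Take a cutoff $\chi$ equal to one within $4L_*$ of $y_0$ and supported in $\Omega=[y_0-8L_*,y_0+8L_*]$. Then

$$\|\psi-\chi\psi\|=o(1),\qquad \|(T-E+U(y_0))\chi\psi\|\le\mathcal LW.$$

All but $o(1)$ of the weight of $\hat\psi$ therefore lies on at most $\mathcal LNW$ momenta. This gives $\hat D_1(\psi)\le1-h(1-\gamma)+\epsilon+o(1)$.

*Lower bound.* We must exclude concentration on fewer momenta through interference. Put $y=y_0-10L_*$, and use the Bloch waves of $U_y$.

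Let $R_0=N^{h/(1+h)}$, so that $R_0W_{R_0}=1$. Divide $\Omega$ into cells of length $R=R_0N^{-2\epsilon}$.

**Lemma 8.** *Fix $y$, $e$ and a channel with velocity $v$ and Bloch wave $\Psi$. W.o.p. there is a function $\tilde\Psi$ on $\Omega$ with $|\tilde\Psi-\Psi|\le CN^{-2\epsilon}$ such that*

$$\Big|\sum_{x\in I}\tilde\Psi(x)e^{-ipx}\Big|^2\prec\frac{\ell}{W}$$

*for all $p\in2\pi\mathbb Z/N$ and all intervals $I$ that are unions of cells.*

*Proof. Step 1: comparison of Bloch waves.* Let $\Psi,\Psi'$ belong to the same channel and to admissible potentials with difference $\Delta$. By (B5) and (B6), the amplitude of $\Psi$ relative to $\Psi'$ is $A\simeq\Psi/\Psi'$. Its increments are $-(i\Delta/v)(A+O(N^{-c}))+O(N^{-10})$. Hence, for $x<x'\le x+N$,

$$\frac{\Psi}{\Psi'}(x')=\frac{\Psi}{\Psi'}(x)\exp\Big(-\frac iv\sum_{(x,x']}\Delta\Big)+O(N^{-c})\Big(1+\sum_{(x,x']}|\Delta|\Big).\tag{G1}$$

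On a cell starting at $x_i$, compare $U_y$ with the constant $U_y(x_i)$. The Bloch wave of this constant is a plane wave with momentum $k_i$, where $T(k_i)=e-U_y(x_i)$. Since $RW_R\ln N\le N^{-2\epsilon}$, on this cell

$$\Psi(x)=\Psi(x_i)e^{ik_i(x-x_i)}+O(N^{-2\epsilon}).\tag{G2}$$

*Step 2: few cells share a momentum.* If $|k_i-k_{i'}|\le1/R$, then w.o.p. $|V(x_i)-V(x_{i'})|\le C/R$.

We count such coincidences by moments, as in Berman's method of local nondeterminism. By (A2), given $V$ at sites at distance at least $d\ge R$ from $x$, the density of $V(x)$ is at most $C/W_d$. Moreover,

$$\sum_{d\in R\mathbb N,\ d\le|\Omega|}\frac1{RW_d}\le CM,\qquad M=\frac{L_*}{R^2W}\ge1.$$

Reveal the values from left to right. The expected number of $s$-tuples of cells whose values $V(x_i)$ agree within $C/R$ is at most $N(CM)^{s-1}$. Apply Markov's inequality with $s$ large. W.o.p., every interval of length $1/R$ contains at most $N^\epsilon M$ of the $k_i$.

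Let $d_i(p)$ be the sum of $e^{ik_i(x-x_i)-ipx}$ over cell $i$. Then $|d_i(p)|\le C\min(R,|p-k_i|^{-1})$, so

$$\sum_i|d_i(p)|^2\le CR^2N^\epsilon M\prec\ell/W.\tag{G3}$$

*Step 3: random phases.* Split the cells into $\lceil N^{4\epsilon}\rceil$ residue classes. It suffices to treat one class, at the cost of a factor $\prec1$. Number its cells from left to right. They are about $R_0N^{2\epsilon}$ apart.

Let $f$ be a real Schwartz function with integral one and Fourier support in $[-1,1]$. Put $R_1=R_0N^\epsilon$. Let $f_i$ be the periodization of $R_1^{-1}f(\cdot/R_1)$, centered half a spacing to the left of $x_i$. Its tails at $y$ and at all the points $x_{i'}$ of the class are smaller than any power of $N$.

The $f_i$ contain only momenta $|p|\le1/R_1$, and their Gram matrix has norm $O(1/R_1)$. On these momenta the covariance of $U$ is at least $cR_1W_{R_1}^2\ge cN^{2\epsilon}/R_1$. We may therefore write

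$$U=U^\circ+\sum_i\tau_if_i,$$

with Gaussians $\tau_i$ of variance $\ln^2N$, independent of each other and of $U^\circ$.

Let $\Psi^{(i)}$ be the Bloch wave of $U_y^\circ+\sum_{s<i}\tau_sf_s$. This potential is admissible w.o.p.; otherwise put $\Psi^{(i)}=0$. Normalize all waves to be positive at $y$. Then (G1) on $(y,x_i]$ gives

$$\Psi(x_i)\simeq Z_i:=\Psi^{(i)}(x_i)\,e^{-i\tau_i/v}.$$

The $Z_i$ are bounded. Given $U^\circ,\tau_1,\dots,\tau_{i-1}$, the mean of $Z_i$ is $O(e^{-c\ln^2N})$. We may also compute $k_i$ from $U^\circ$, which changes it by $O(N^{-10})$.

Define $\tilde\Psi=Z_ie^{ik_i(x-x_i)}$ on cell $i$. By (G2) it approximates $\Psi$ as required. Conditionally on $U^\circ$, the sum $\sum_iZ_id_i(p)$ is a martingale up to a negligible drift. Azuma's inequality and (G3) give the claimed bound w.o.p. A union bound covers all $p$ and $I$. ∎

Lemma 8 holds simultaneously for all $y$, all channels, and all $e$ in a net of spacing $\omega_0$. Choose the net point $e$ nearest to $E-U(y)$. Let $H_0=T+U_y$, and set

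$$u=G^0(H^y-z_0)\chi\psi.$$

By (A1) and Lemma 3(b), $\|u-\psi\|=o(1)$ and $\|(H_0-e)u\|\le C\omega_0$. Lemma 3(a) and (B6) then give

$$|A_j^u|\le C\sqrt{\omega_0},\qquad u=\sum_jA_j^u\Psi_j+O(N^{-c}\sqrt{\omega_0}).$$

By (B5), the increments of $A_j^u$ have $\ell^2$ norm $O(\omega_0)$.

Divide $\Omega$ into $O(N^{3\epsilon})$ intervals of length about $\ell N^{-2\epsilon}$, each a union of cells. On each interval, replace $A_j^u$ by its mean and $\Psi_j$ by $\tilde\Psi_j$. The first replacement costs $O(N^{-\epsilon})$ in norm, by the Poincaré inequality. The second costs $O(N^{-2\epsilon}\sqrt{\omega_0L_*})=O(N^{-\epsilon})$.

The result is a vector $\varphi$ supported in $\Omega$ with

$$\|\psi-\varphi\|=o(1),\qquad \|\hat\varphi\|_\infty^2\prec\frac1N\cdot\frac1\ell\cdot\frac\ell W=\frac1{NW}.$$

Wherever $|\hat\psi|>2\|\hat\varphi\|_\infty$, we have $|\hat\psi|\le2|\hat\psi-\hat\varphi|$. These momenta therefore carry weight $o(1)$, and $\hat D_1(\psi)\ge1-h(1-\gamma)-C\epsilon-o(1)$. This completes the proof of Theorem 1.

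## Appendix H: Regularity of the Gaussian dispersion

Let $a>3/2$, and use one infinite sequence $j_R$ for all $N$.

*Condition (T1).* Combine a Gaussian tail bound on a polynomial net of momenta with Bernstein's inequality and the Borel–Cantelli lemma. Almost surely, for all $R\le R'\le2R$,

$$\|T_{\le R'}-T_{\le R}\|_\infty\le CR^{1/2-a}\sqrt{\ln 2R}.$$

This gives (T1) for any $\alpha<\min(1,a-3/2)$.

*Condition (T2).* For each $p$, the derivative $T'(p)$ is a nondegenerate Gaussian. So almost surely $T'\ne0$ almost everywhere, and preimages of null sets are null. The critical values form a null set by Sard's theorem.

By Fubini's theorem, it remains to show that a fixed $e$ almost surely has no coinciding differences. We use Bulinskaya's covering argument.

A coincidence involves $m\le4$ distinct roots that obey a nontrivial linear relation modulo $2\pi$. They lie on a submanifold of dimension $m-1$ in the $m$-torus. Consider a compact part of it on which the points are distinct. There $(T(p_1),\dots,T(p_m))$ has a uniformly bounded density, because the sequences $(e^{ip_sR})_{R\ge1}$ are linearly independent.

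Cover this part by $O(r^{1-m})$ balls of radius $r$. On the event $\|T'\|_\infty\le M$, each ball contains a solution of $T(p_1)=\dots=T(p_m)=e$ with probability $O((Mr)^m)$. Letting $r\to0$ and then $M\to\infty$ shows that the probability of a solution is zero. Countably many such compact parts cover all cases, which proves (T2).
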